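\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the sample complexity of regression with sliding windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a linear system from a single trajectory, one regresses its output on sliding windows of a Gaussian white-noise input.
Existing guarantees ask for the number of windows to exceed the number of parameters by logarithmic factors.
We prove that any constant factor larger than one suffices for the optimal rate.
This holds even though the design matrix can be ill conditioned, and we determine how ill conditioned it is.
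\end{abstract}

\section{Introduction}

A basic problem in learning theory for dynamical systems is to estimate the impulse response of an unknown linear system from one experiment.
The standard method feeds the system independent inputs $x(0),\ldots,x(m-1)\sim\mathsf{N}(0,I_p)$ and regresses each output on the $w$ most recent inputs.
The design matrix is
\[
X=\left[\begin{array}{cccc}
x(0)^\top & x(1)^\top & \cdots & x(w-1)^\top\\
x(1)^\top & x(2)^\top & \cdots & x(w)^\top\\
\vdots & \vdots & & \vdots\\
x(m-w)^\top & x(m-w+1)^\top & \cdots & x(m-1)^\top
\end{array}\right],
\]
with $n=m-w+1$ rows and $d=wp$ columns.
If the system has memory $w$ and the output noise is white with unit variance, then the mean squared error of least squares is $\E\tr(X^\top X)^{-1}$.
For independent rows, this would equal $d/(n-d-1)$, so that slightly more than $d$ samples would already give the rate $d/n$.
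But our rows overlap, and $X$ contains only $mp$ independent numbers.
Does the overlap increase the sample complexity?

The known answers leave a logarithmic gap.
Oymak and Ozay~\cite{OymakO:19} require $n\gtrsim d\log^2(d)\log^2(np)$, building on~\cite{KrahmerMR:14}.
Similar conditions appear in~\cite{SarkarRD:21} and in the survey~\cite{TsiamisZMP:22}.
For scalar inputs, Djehiche, Mazhar and Rojas~\cite{DjehicheMR:21} reduce the requirement to order $w\log w$.
These analyses all establish \textit{persistent excitation}, meaning $\sigma_{\min}(X)\gtrsim\sqrt{n}$.
That route cannot close the gap:
Onatski and Kargin~\cite{OnatskiK:24} showed that if $p=1$ and $n$ is proportional to $w$, then $\sigma_{\min}(X)/\sqrt n$ vanishes faster than every negative power of $\log n$.
They left the true rate undetermined, and their polynomial lower bound applies only to a circulant variant of $X$.
To our knowledge, it has remained open whether least squares has bounded risk in this regime.

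We answer both questions with an idea from the work of Alexeev, Luo, Mixon and Zhang~\cite{AlexeevLMZ:25} on clustering.
They explain the sinusoidal centroids of sliding windows by treating the windows as an imperfect orbit under cyclic shifts, whose geometry can be read off from the Fourier transform.
They use this viewpoint at the top of the spectrum, and we bring it to the bottom.
There, it suggests that a small singular value is an accident confined to a narrow band of frequencies, so that a few bands can be very bad while the average band is fine.

In Section~2, we make this precise whenever $n\geq(1+\delta)d$ for a fixed $\delta>0$.
In Section~3, we deduce that for all such $n$ beyond a constant,
\[
\E\tr(X^\top X)^{-1}=\frac dn\Big(1+O\Big(\frac dn\Big)\Big),
\]
just as for independent rows.
In Section~4, we show that until $n$ reaches order $w\log w$,
\[
\sigma_{\min}(X)=\sqrt n\,\exp\bigg(-\Theta\bigg(\sqrt{\frac{w\log w}{n}}\bigg)\bigg).
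\]
Section~5 lists what remains open.

We write $[k]:=\{0,\ldots,k-1\}$ and $\rho:=n/w$, and we always assume $n\geq d$.
A \textit{filter of length $W$} is a map $u\colon\mathbb{Z}\to\mathbb{C}^p$ supported in $[W]$, and $\|u\|$ is its $\ell_2$ norm.
We put
\[
\hat u(\xi):=\sum_t u(t)e^{-2\pi it\xi},
\qquad
u_\omega(t):=e^{2\pi i\omega t}u(t),
\qquad
(X_Wu)(s):=\sum_{t\in[W]}x(s+t)^\top u(t)
\]
for $s\in[m-W+1]$, so that $X=X_w$.
Frequencies belong to $\mathbb{R}/\mathbb{Z}$, which is the default domain of integration, and $|\xi|$ is the distance from $\xi$ to $0$.
On $\mathbb{C}^p$, $|\cdot|$ is the Euclidean norm.

\section{Sliding windows have few small singular values}

Suppose $p=1$ and $n=10w$, and let $v$ be a unit-norm sinusoid of length $w$.
Then $Xv$ has $n$ coordinates, but its amplitude takes about $w$ steps to change, so $\|Xv\|^2$ behaves like a sum of only about ten independent terms.
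This is far too little randomness for a union bound over the sphere in $\mathbb{R}^w$.
On the other hand, there are few filters that resemble a sinusoid.
In this section, we balance these two effects in order to bound the expected fraction of small singular values,
\[
F(h):=\frac1d\,\E\,\#\big\{i:\sigma_i(X)\leq e^{-h}\sqrt n\big\}.
\]

\begin{theorem}
\label{thm.count}
For all $\delta,\varepsilon\in(0,1)$, there exist $0<c_0\leq1\leq C_0$ such that whenever $n\geq(1+\delta)d$, the following hold with $\alpha:=(n-d)/w$:
\begin{itemize}
\item[(a)]
If $C_0\leq h\leq c_0w$, then $F(h)\leq e^{-(1-\varepsilon)\alpha h^2}+\frac1w e^{-(1-\varepsilon)\alpha h^2/2}$.
\item[(b)]
If $h\geq C_0w$, then $F(h)\leq e^{-(n-d)h/2}$.
\end{itemize}
\end{theorem}

The constants do not depend on $w$, $p$ or $n$.
A perturbation bound of the kind used in~\cite{AlexeevLMZ:25} cannot resolve such small singular values, since $X$ lacks a constant fraction of the rows of a full cyclic orbit.
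We pass to the Fourier domain through determinants instead, by way of the quantity
\[
H(u):=\int\log\big(1+|\hat u(\xi)|^2\big)\,d\xi.
\]
Roughly, a real filter is nearly annihilated with probability at most $e^{-nH/2}$, while a narrow band supports at most $e^{dH/2}$ distinguishable filters with a given value of $H$.
The plan of sorting vectors by their small ball probability and building a net for each class comes from Rudelson and Vershynin~\cite{RudelsonV:08}.

We need three lemmas.
The first is a form of Szeg\H{o}'s inequality for Toeplitz determinants.
The second combines the nonlinear Plancherel and Riemann--Lebesgue estimates of~\cite{TaoT:12}, and we prove it with Schur's algorithm.
Both use the Fej\'er--Riesz theorem:
If $u$ has length $W$, then $1+|\hat u(\xi)|^2=|a(e^{-2\pi i\xi})|^2$ for a polynomial $a$ of degree less than $W$ with no zeros in the closed unit disk.
By the mean value property, $H(u)=\log|a(0)|^2$.

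\begin{lemma}
\label{lem.small ball}
For every real filter $u$ of length $W\leq m$ and every $r>0$,
\[
\PP\{\|X_Wu\|\leq r\}\leq\exp\big(\tfrac12r^2-\tfrac12(m-W+1)H(u)\big).
\]
\end{lemma}

\begin{proof}
The vector $X_Wu$ is centered Gaussian, and its covariance $T$ is the Toeplitz matrix with symbol $|\hat u|^2$.
Hence $\E e^{-\|X_Wu\|^2/2}=\det(I+T)^{-1/2}$.
Now $I+T$ is the Gram matrix of $a,za,\ldots,z^{m-W}a$ in $L^2$ of the circle.
Looking at the coefficient of $z^j$ shows that $z^ja$ has distance at least $|a(0)|$ from the span of the later polynomials.
Thus $\det(I+T)\geq|a(0)|^{2(m-W+1)}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem.peak}
If $u$ has length $W$ and $\|\hat u\|_\infty\geq e^h\geq1$, then $H(u)\geq2W\log\cosh(h/W)$.
\end{lemma}

\begin{proof}
After taking the inner product with a suitable unit vector, we may assume $p=1$.
Write $\hat u(\xi)=b(e^{-2\pi i\xi})$.
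We claim that if $a$ and $b$ have degree less than $W$, $a$ has no zeros in the closed disk, and $|a|^2-|b|^2=1$ on the circle, then there are $t_1,\ldots,t_W\geq0$ with
\[
|a(0)|=\prod_{j=1}^W\cosh t_j
\qquad\text{and}\qquad
|a|+|b|\leq e^{t_1+\cdots+t_W}\ \text{ on the circle}.
\]
The claim forces $\sum_jt_j\geq h$, so the lemma follows from the convexity of $\log\cosh$.

The claim is clear for $W=1$.
For $W>1$, the maximum principle gives $|b/a|<1$ on the closed disk.
Put $\gamma:=b(0)/a(0)$, write $|\gamma|=\tanh t$, and define the polynomials
\[
\tilde a:=(a-\overline\gamma b)\cosh t,
\qquad
\tilde b:=z^{-1}(b-\gamma a)\cosh t.
\]
Then $\tilde a$ has no zeros in the closed disk, $|\tilde a|^2-|\tilde b|^2=1$ on the circle, and $a(0)=\tilde a(0)\cosh t$.
The coefficient of $z^{W-1}$ in $|a|^2-|b|^2=1$ gives $a_{W-1}=\overline\gamma b_{W-1}$, so both new polynomials have degree less than $W-1$.
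Finally, $a=(\tilde a+\overline\gamma z\tilde b)\cosh t$ and $b=(z\tilde b+\gamma\tilde a)\cosh t$, whence $|a|+|b|\leq e^t(|\tilde a|+|\tilde b|)$ on the circle.
The claim follows by induction.
\end{proof}

\begin{lemma}
\label{lem.norm}
Fix $w\leq W\leq m$, $h\geq1$ and $a_0,\ldots,a_{W-1}>0$.
With probability at least $1-e^{-2\rho h^2}$, every filter $u$ of length $W$ with $|\hat u(j/W)|\leq a_j$ for all $j\in[W]$ satisfies $\|X_Wu\|\leq6h\sqrt\rho\sum_ja_j$.
\end{lemma}

\begin{proof}
Let $G$ be the $m\times p$ matrix with rows $x(t)^\top$.
Let $T_j$ be the $(m-W+1)\times m$ matrix whose rows are the shifts of $(e^{2\pi ijt/W}/W)_{t\in[W]}$, so that $\|T_j\|\leq1$ and $\|T_j\|_F^2\leq\rho$.
Discrete Fourier inversion gives $X_Wu=\sum_jT_jG\hat u(j/W)$, and so $\|X_Wu\|\leq Y:=\sum_ja_j\|T_jG\|$.
The Chevet--Gordon inequality~\cite{Gordon:85} states that $\E\|TG\|\leq\|T\|_F+\sqrt p\|T\|$ for real $T$.
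Applying it to the real and imaginary parts of $T_j$ and using $p\leq\rho$, we get $\E Y\leq4\sqrt\rho\sum_ja_j$.
Since $Y$ is a $(\sum_ja_j)$-Lipschitz function of $G$, the lemma follows from Gaussian concentration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.count}]
Note that $\alpha\geq\delta$ and $p\leq\rho\leq2\alpha/\delta$.
For (a), put $\eta:=\varepsilon\delta/50$ and $c_0:=\eta^2$.
Implied constants depend only on $\delta$ and $\varepsilon$, and we assume that $h\leq c_0w$ is sufficiently large in terms of these.

\medskip\noindent\textit{Step 1: Reduction to one frequency.}
Let $L:=\lceil h\rceil$ and $\ell:=\lfloor\eta w/L\rfloor$, so that $w/\ell=O(h)$.
Let $\psi$ be the $L$-fold convolution of the uniform distribution on $[\ell]$.
Then
\[
\hat\psi(0)=1,
\qquad
|\hat\psi(\xi)|\leq\min\{1,(2\ell|\xi|)^{-L}\},
\qquad
\|\psi*\psi\|^2\leq\|\psi\|^2\leq1/\ell.
\]
Put $W:=w+2L(\ell-1)\leq(1+2\eta)w$, and let $\mathcal{K}_\omega$ be the set of filters $u$ of length $W$ such that
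\[
|\hat u(\omega)|=2e^h
\qquad\text{and}\qquad
|\hat u(\xi)|\leq he^h|\hat\psi(\xi-\omega)|\quad\text{for all }\xi.
\]
Call $\omega$ \textit{bad} if $\|X_Wu\|\leq\sqrt\rho$ for some $u\in\mathcal{K}_\omega$, and \textit{good} otherwise.
We claim that
\begin{equation}
\label{eq.reduction}
F(h+\log h)\leq2\int\PP\{\omega\text{ is bad}\}\,d\omega.
\end{equation}

Take a unit-norm filter $v$ of length $w$, and let $u:=\psi_\omega*\psi_\omega*v$.
Then $\hat u(\omega)=\hat v(\omega)$ and $|\hat u(\xi)|\leq\sqrt W\|\psi_\omega*v\|\,|\hat\psi(\xi-\omega)|$.
So either $|\hat v(\omega)|\leq2\sqrt W\|\psi_\omega*v\|/h$, or else $2e^hu/|\hat v(\omega)|\in\mathcal{K}_\omega$.
For good $\omega$, it follows that
\[
|\hat v(\omega)|^2\leq\frac{4W}{h^2}\|\psi_\omega*v\|^2+\frac{4e^{2h}}{\rho}\|X_Wu\|^2.
\]
Sliding windows commute with convolution, in the sense that
\[
(X_Wu)(s)=\sum_te^{2\pi i\omega t}(\psi*\psi)(t)\,(Xv)(s+t).
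\]
We may therefore integrate in $\omega$ using Parseval's identity to obtain
\[
\int_{\text{good}}|\hat v(\omega)|^2\,d\omega\leq\frac{4W}{\ell h^2}+\frac{4we^{2h}}{\ell n}\|Xv\|^2.
\]
If $\|Xv\|\leq e^{-h}\sqrt n/h$, then the right-hand side is $O(1/h)$, and so $\int_{\text{bad}}|\hat v|^2\geq\frac12$.
Meanwhile, an orthonormal basis $v_1,\ldots,v_d$ of right-singular vectors satisfies $\sum_i|\hat v_i(\omega)|^2=d$ for every $\omega$.
Thus the number of singular values at most $e^{-h}\sqrt n/h$ is at most $2d$ times the measure of the bad set, which proves~\eqref{eq.reduction}.

\medskip\noindent\textit{Step 2: Witnesses have large $H$.}
Fix $\omega$, and let $\mathcal{R}$ be the set of $g=\re u$ with $u\in\mathcal{K}_\omega$ and $|\hat g(\omega)|\geq e^h$.
If $u$ witnesses that $\omega$ is bad, then one of $\re u$ and $\re(-iu)$ is a member $g$ of $\mathcal{R}$, and $\|X_Wg\|\leq\sqrt\rho$ because $X_W$ is real.

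Since $4>e$ and $h$ is large, every $u\in\mathcal{K}_\omega$ satisfies
\begin{equation}
\label{eq.decay}
|\hat u(\xi)|\leq h^{-3}(\ell|\xi-\omega|)^{-2}
\qquad\text{whenever }\ell|\xi-\omega|\geq2.
\end{equation}
Put $\Delta(\xi):=\ell\min\{|\xi-\omega|,|\xi+\omega|\}$, and call $\{\Delta\leq2\}$ the \textit{band}.
Since $2\hat g(\xi)=\hat u(\xi)+\overline{\hat u(-\xi)}$, every $g\in\mathcal{R}$ satisfies $|\hat g|\leq he^h$ everywhere and $|\hat g|\leq h^{-3}\Delta^{-2}$ off the band.

The band is a union of two arcs.
Let $\beta:=2$ if they are disjoint and $\beta:=1$ otherwise.
We claim that
\begin{equation}
\label{eq.entropy}
wH(g)\geq(1-4\eta)\beta h^2
\qquad\text{for all }g\in\mathcal{R}.
\end{equation}
By Lemma~\ref{lem.peak} and $h/W\leq\eta$, both $H(g)$ and $H(u)$ are at least $(1-\eta)h^2/W\geq(1-3\eta)h^2/w$.
This handles $\beta=1$.
If $\beta=2$, then on the arc $A$ around $\omega$, \eqref{eq.decay} gives $|\hat u|\leq2|\hat g|+1$, and so $1+|\hat u|^2\leq6(1+|\hat g|^2)$.
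Using \eqref{eq.decay} off $A$ and the fact that $|\hat g|$ is even, we get
\[
H(u)\leq\int_A\log(1+|\hat g|^2)+O(1/\ell)\leq\tfrac12H(g)+O(h/w),
\]
which proves~\eqref{eq.entropy}.

\medskip\noindent\textit{Step 3: There are few witnesses.}
We describe each $g\in\mathcal{R}$ by samples of $\hat g$.
Put $N:=(1+\eta)W$, and let $J$ be the set of $j\in[\lfloor N/2\rfloor]$ for which the interval from $j/N$ to $(j+1)/N$ meets the band.
Then $|J|=O(h)$.
Since $|\hat g|$ is even, the function
\[
\tau\mapsto\sum_{j\in J}\log\Big(1+\big|\hat g\big(\tfrac{j+\tau}{N}\big)\big|^2\Big)
\]
has average at most $NH(g)/2$ over $0\leq\tau\leq1$.
It is $O(h^2e^h)$-Lipschitz by Bernstein's inequality $\|\frac{d}{d\xi}\hat g\|_\infty\leq2\pi W\|\hat g\|_\infty$.
Hence it is at most $NH(g)/2+1$ at some integer multiple $\tau$ of $e^{-2h}$ in this range.
Fix such a $\tau$, and call the points $(j+\tau)/N$ with $j\in J$, together with $0$, $\lfloor N/2\rfloor/N$ and $\frac12$, the \textit{nodes} of $g$.
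The \textit{code} of $g$ consists of
\begin{itemize}
\item the integer $k:=\lceil wH(g)\rceil$ and the offset $\tau$,
\item for each node $\xi$, the integer $r_\xi:=\lceil\frac12\log(1+|\hat g(\xi)|^2)\rceil=O(h)$, and
\item for each node $\xi$, a closest point to $\hat g(\xi)$ in a fixed $h^{-3}$-net of the ball of radius $e^{r_\xi}$ in $\mathbb{C}^p$.
\end{itemize}
There are $e^{O(h\log h)}$ choices for $\tau$ and the $r_\xi$.
Each net can be taken to have at most $(3h^3e^{r_\xi})^{2p}$ points, and our choice of $\tau$ gives $\sum_\xi2r_\xi\leq Nk/(2w)+O(h)$.
The number of codes with a given $k$ is therefore at most
\begin{equation}
\label{eq.codes}
\exp\Big(\frac{pNk}{2w}+O(ph\log h)\Big).
\end{equation}

Suppose $f$ is the difference of two members of $\mathcal{R}$ with the same code.
Then $|\hat f|\leq2h^{-3}$ at the nodes.
The same bound holds at $(j+\tau)/N$ for $j\in[\lfloor N/2\rfloor]\setminus J$, since these points are off the band, and it holds at the negatives of all of these points, since $f$ is real.
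Every frequency is within $1/(2N)$ of such a point.

Now recall M.~Riesz's lemma~\cite[Section~5.1]{BorweinE:95}:
If a real trigonometric polynomial $q$ of degree at most $W$ has $q(t_0)=\|q\|_\infty$, then $q(t)\geq\|q\|_\infty\cos(W(t-t_0))$ for $|t-t_0|\leq\pi/(2W)$.
Apply it to $\re\langle e^{\pi i(W-1)\xi}\hat f(\xi),y\rangle$ in the variable $t=\pi\xi$, with the unit vector $y$ chosen so that the maximum is $\|\hat f\|_\infty$.
This gives $\|\hat f\|_\infty\leq2h^{-3}/\cos\frac{\pi}{2(1+\eta)}$.
Combined with the decay off the band, we obtain, for a constant $K=O(1)$,
\[
|\hat f(j/W)|\leq a_j:=\frac{Kh^{-3}}{(1+\Delta(j/W))^2},
\qquad
\sum_{j\in[W]}a_j=O(h^{-3}W/\ell)=O(h^{-2}).
\]
By Lemma~\ref{lem.norm}, outside an event of probability $e^{-2\rho h^2}$, all such differences satisfy $\|X_Wf\|\leq\sqrt\rho$.

\medskip\noindent\textit{Step 4: The union bound.}
Choose one representative in $\mathcal{R}$ for each code that occurs; these choices do not depend on $x$.
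If $\omega$ is bad and the exceptional event does not occur, then some representative $g$ has $\|X_Wg\|\leq2\sqrt\rho$.
By Lemma~\ref{lem.small ball}, a given representative does so with probability at most $\exp(3\rho-\frac{m-W+1}{2w}k)$.
Moreover,
\[
(m-W+1)-pN\geq n-2\eta w-(1+\eta)(1+2\eta)d\geq(1-7\eta/\delta)(n-d).
\]
Together with \eqref{eq.entropy} and \eqref{eq.codes}, this yields
\[
\PP\{\omega\text{ is bad}\}
\leq e^{-2\rho h^2}+\sum_{k\geq(1-4\eta)\beta h^2}e^{-(1-7\eta/\delta)\alpha k/2+O(\alpha h\log h)}
\leq e^{-(1-\varepsilon/2)\alpha\beta h^2/2}.
\]
The set of $\omega$ with $\beta=1$ has measure at most $8/\ell=O(h/w)$.
Now (a) follows from~\eqref{eq.reduction}, since for large $h$, the remaining $\varepsilon/2$ absorbs both the factors of size $O(h)$ and the shift from $h$ to $h+\log h$.

\medskip
For (b), one net suffices.
Lemma~\ref{lem.norm} with $W=w$ and $a_j=\sqrt w$ gives $\|X\|\leq6hw\sqrt n$ outside an event of probability $e^{-2\rho h^2}\leq e^{-2nh}$.
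Take a $\frac{1}{6hw}$-net of the sphere of radius $e^h$ in $\mathbb{R}^d$ with at most $(18hwe^h)^d$ points.
If the norm bound holds and $\sigma_{\min}(X)\leq e^{-h}\sqrt n$, then some net point $v$ has $\|Xv\|\leq2\sqrt n$.
Each net point has $\|\hat v\|_\infty\geq\|v\|=e^h$, so $H(v)\geq2h-2w$ by Lemma~\ref{lem.peak}.
Lemma~\ref{lem.small ball} then gives
\[
F(h)\leq e^{-2nh}+\exp\Big(-(n-d)h+n\big(w+2+\log(18hw)\big)\Big).
\]
Since $n-d\geq\delta n/2$, this is at most $e^{-(n-d)h/2}$ when $h\geq C_0w$ and $C_0$ is large.
\end{proof}

\section{Least squares needs no logarithm}

Consider a linear system that starts at rest, has impulse response $\theta(0),\theta(1),\ldots\in\mathbb{R}^p$, and outputs
\[
y(t)=\sum_{j=0}^t\theta(j)^\top x(t-j)+z(t).
\]
We collect the times $t=w-1,\ldots,m-1$ into vectors $y,z\in\mathbb{R}^n$, and we assume that $z$ is independent of $x$ with $\E zz^\top\preceq\nu^2I$.
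The target, the least squares estimator, and the energy of the neglected tail are
\[
\theta_\star:=\big(\theta(w-1),\ldots,\theta(0)\big),
\qquad
\theta_{\mathrm{LS}}:=(X^\top X)^{-1}X^\top y,
\qquad
\kappa^2:=\sum_{j\geq w}|\theta(j)|^2.
\]
This covers the stable state-space systems with process and measurement noise studied in~\cite{OymakO:19}, for which $\kappa$ decays exponentially in $w$.
For a system with several outputs, apply the next theorem to each output and add the squared errors.

\begin{theorem}
\label{thm.risk}
For every $\delta\in(0,1)$, there exists $C$ such that whenever $n\geq\max\{(1+\delta)d,C\}$, the following hold:
\begin{itemize}
\item[(a)]
$\displaystyle\frac dn\leq\E\tr(X^\top X)^{-1}\leq\frac dn\Big(1+C\frac dn\Big)$.
\item[(b)]
$\displaystyle\big(\E\|\theta_{\mathrm{LS}}-\theta_\star\|^2\big)^{1/2}\leq\nu\sqrt{\frac dn\Big(1+C\frac dn\Big)}+\kappa\,e^{C\sqrt{\log(2w)}}$.
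\end{itemize}
\end{theorem}

To see that this is optimal, take $\kappa=0$ and $z\sim\mathsf{N}(0,\nu^2I)$.
Under the prior $\theta_\star\sim\mathsf{N}(0,s^2I)$, the Bayes risk is $\E\tr(\nu^{-2}X^\top X+s^{-2}I)^{-1}$.
Sending $s\to\infty$ shows that every estimator has worst-case risk at least $\nu^2\,\E\tr(X^\top X)^{-1}$, and infinite worst-case risk if $n<d$.
So the factor $1+\delta$ cannot be replaced by anything less than $1$, and the trajectory length needed for mean squared error $\epsilon^2$ is
\[
\Theta\big(wp\,(1+\nu^2/\epsilon^2)\big)
\]
with universal constants.

\begin{proof}[Proof of Theorem~\ref{thm.risk}]
Apply Theorem~\ref{thm.count} with $\varepsilon=\frac12$.
For $h\geq C_0^2/c_0$, the only values it misses are those with $c_0w<h<C_0w$.
For these we have $c_0w\geq C_0$, and so
\[
F(h)\leq F(c_0w)\leq2e^{-\alpha(c_0h/C_0)^2/4}.
\]
Since $\alpha\geq\delta\rho/2$, there are therefore $c\in(0,1)$ and $h_1\geq10/c$, depending only on $\delta$, such that
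\begin{equation}
\label{eq.tail}
F(h)\leq e^{-Q(h)}
\quad\text{for all }h\geq h_1,
\qquad
Q(h):=c\rho h\min\{h,w\}.
\end{equation}
In particular, $X$ has full column rank almost surely.
Assume $n\geq10/c$.
Then for $h\geq h_1$, we have both $Q(h)\geq10h$ and $Q(h)\geq10\rho$, and so $F(h)\leq e^{-5h-5\rho}$.

For (a), let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $S:=X^\top X/n$.
Since $\E S=I$, the identity $\lambda^{-1}=2-\lambda+(\lambda-1)^2/\lambda$ gives
\[
\E\tr S^{-1}=d+\E\sum_i\frac{(\lambda_i-1)^2}{\lambda_i},
\]
which proves the lower bound.
Each off-diagonal entry of $S$ averages $n$ distinct products of two independent standard Gaussians, and such products are orthonormal.
Each diagonal entry has variance $2/n$.
Hence $\E\|S-I\|_F^2=d(d+1)/n$, and the eigenvalues above $e^{-2h_1}$ contribute at most $e^{2h_1}d(d+1)/n$ to the last expectation.
The remaining eigenvalues contribute at most
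\[
\E\sum_{\lambda_i\leq e^{-2h_1}}\frac1{\lambda_i}
=d\bigg(e^{2h_1}F(h_1)+\int_{h_1}^\infty2e^{2h}F(h)\,dh\bigg)
\leq2de^{-5\rho}
\leq\frac{d^2}{n}.
\]
Dividing by $n$ gives the upper bound.

For (b), write $y=X\theta_\star+z+r$, where $r$ is the response due to the lags $j\geq w$.
Then $\theta_{\mathrm{LS}}-\theta_\star=X^+z+X^+r$, and by independence, $\E\|X^+z\|^2\leq\nu^2\,\E\tr(X^\top X)^{-1}$.
The vector $r$ is centered Gaussian with $\E\|r\|^2\leq n\kappa^2$, so $\E\|r\|^4\leq3n^2\kappa^4$.
By Cauchy--Schwarz,
\[
\E\|X^+r\|^2\leq\sqrt3\,\kappa^2\big(\E\,n^2\sigma_{\min}(X)^{-4}\big)^{1/2}.
\]
For $h\geq h_2:=2h_1\sqrt{\log(2w)}$, we have $\min\{h,w\}\geq\sqrt{\log(2w)}$, and so $Q(h)/2\geq p\log(2w)\geq\log d$.
Thus
\[
\PP\{\sigma_{\min}(X)\leq e^{-h}\sqrt n\}\leq dF(h)\leq e^{-Q(h)/2}\leq e^{-5h}.
\]
Integrating gives $\E\,n^2\sigma_{\min}(X)^{-4}\leq e^{4h_2}+4$, and (b) follows from the triangle inequality in $L^2$.
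\end{proof}

\section{Persistent excitation needs a logarithm}

The risk in Theorem~\ref{thm.risk} averages over frequencies, whereas the smallest singular value looks for the worst one.
Theorem~\ref{thm.count} suggests that among roughly $w$ bands, the worst has $\alpha h^2\approx\log w$.
In this section, we confirm that a band of about this quality exists.

\begin{theorem}
\label{thm.smallest}
Fix $\delta,\varepsilon\in(0,1)$, and let $w\to\infty$ with $n\geq(1+\delta)wp$ and $n=o(w\log w)$.
Then with probability tending to $1$,
\[
(1-\varepsilon)\sqrt{\frac{w\log w}{n+w}}
\leq\log\frac{\sqrt n}{\sigma_{\min}(X)}
\leq(1+\varepsilon)\sqrt{\frac{w\log w}{n-wp}}.
\]
\end{theorem}

The two sides always have the same order, and they have the same leading constant when $n/(wp)\to\infty$.
If $p=1$ and $w/n$ tends to a limit in $(0,1)$, as in~\cite{OnatskiK:24}, then $\sigma_{\min}(X)/\sqrt n=e^{-\Theta(\sqrt{\log n})}$, so the decay is slower than every polynomial.

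The theorem also locates the threshold for persistent excitation.
If $n\geq(1+\delta)d$ and $n\geq\delta w\log w$, then \eqref{eq.tail} gives $dF(h)\leq wp\,e^{-c\rho h}$, which is as small as we like for a large constant $h$.
Hence persistent excitation takes order $w(p+\log w)$ samples, while estimation at the optimal rate takes only order $wp$.

To find a small singular value, we complete the windows to a cyclic orbit and search for a run of small Fourier coefficients, a strategy also used in~\cite{OnatskiK:24}.
The constant comes from testing against Dolph's Chebyshev filter~\cite{Dolph:46}.

\begin{proof}[Proof of Theorem~\ref{thm.smallest}]
For the right-hand inequality, take $h:=(1+\varepsilon)\sqrt{(\log w)/\alpha}$, which tends to infinity and is $o(w)$.
Theorem~\ref{thm.count}(a), with $\varepsilon/2$ in place of $\varepsilon$, gives $dF(h)\leq p(w^{-\varepsilon}+w^{-1/2})$.
This tends to zero because $p\leq n/w=o(\log w)$.

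For the left-hand inequality, we may test $X$ on filters that use only the first input coordinate, so assume $p=1$.
Append to $X$ the $w-1$ windows that wrap around the end of the timeseries, and call the result $\tilde X$.
The discrete Fourier transform gives
\[
\|Xv\|^2\leq\|\tilde Xv\|^2=\sum_{j\in[m]}I_j\,|\hat v(j/m)|^2,
\qquad
I_j:=\tfrac1m|\hat x(j/m)|^2,
\]
and the $I_j$ with $0<j<m/2$ are independent exponential variables with mean $1$.
Put
\[
\eta:=\frac\varepsilon2,
\qquad
\ell:=\lceil\eta w\rceil,
\qquad
k:=w-\ell,
\qquad
h:=\sqrt{\frac{(1-\eta)k\log w}{m}},
\]
so that $h\to\infty$ and $h/k\to0$.
Define $P(\xi):=T_k(\cosh(h/k)\cos\pi\xi)$, where $T_k$ is the Chebyshev polynomial of degree $k$.
Then $e^{-\pi ik\xi}P(\xi)$ is the Fourier transform of a filter of length $k+1$.
Convolving this filter with the uniform distribution $b$ on $[\ell]$ produces a filter $\varphi$ of length $w$ with
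\[
|\hat\varphi|=|P|\,|\hat b|,
\qquad
\|\varphi\|^2\geq\frac{|\hat\varphi(0)|^2}{w}=\frac{\cosh^2h}{w}.
\]

For $-\frac12\leq\xi\leq\frac12$, we have
\[
0\leq\cosh(h/k)\cos\pi\xi\leq\exp\big(\tfrac12(h^2/k^2-\pi^2\xi^2)\big).
\]
Thus $|P(\xi)|\leq1$ when $|\xi|\geq h/(\pi k)$.
For smaller $|\xi|$, the facts that $T_k(\cosh t)=\cosh kt$ and $\operatorname{arcosh}(e^{s^2/2})\sim s$ as $s\downarrow0$ give $\log|P(\xi)|\leq(1+o(1))\sqrt{h^2-\pi^2k^2\xi^2}$, uniformly in $\xi$.
With $R:=\lfloor mh/(\pi k)\rfloor=o(\log w)$, comparison with the area of a semicircle yields
\[
\sum_{|j|\leq R}\log\max\{1,P(j/m)^2\}\leq(1+o(1))\frac{mh^2}{k}=(1-\eta+o(1))\log w.
\]

Choose $\Theta(w/h)$ disjoint blocks $\{j_0-R,\ldots,j_0+R\}$ strictly between $0$ and $m/2$.
Call a block \textit{quiet} if $I_{j_0+j}\max\{1,P(j/m)^2\}\leq1$ for all $|j|\leq R$.
Since $\PP\{I_j\leq t\}\geq t/2$ for $0\leq t\leq1$, each block is quiet with probability at least $w^{-1+\eta-o(1)}$.
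The blocks are independent, so with probability tending to $1$, one of them is quiet.
For its center $\omega:=j_0/m$, we have
\[
\|X\varphi_\omega\|^2\leq2R+1+\|\tilde Xb_\omega\|^2.
\]
For each fixed $\omega$, the quantity $\|\tilde Xb_\omega\|$ is a $1$-Lipschitz function of $x$ with mean square $m/\ell=o(\log w)$.
By Gaussian concentration, with probability tending to $1$, it is at most $3\sqrt{\log w}$ at all block centers simultaneously.
Since $m\leq2n$, we conclude that
\[
\frac{\sigma_{\min}(X)^2}{n}
\leq\frac{\|X\varphi_\omega\|^2}{n\|\varphi\|^2}
=O\Big(\frac{w\log w}{n\cosh^2h}\Big)
=O(h^2e^{-2h}).
\]
The claim follows because $h\to\infty$ and $h=(1-\eta+o(1))\sqrt{w\log w/(n+w)}$.
\end{proof}

\section{Discussion}

We have shown that overlap between windows costs a logarithm in conditioning, but only a constant factor in mean squared error.
Two questions remain.

First, our constants are not sharp when $n$ is proportional to $d$.
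The two sides of Theorem~\ref{thm.smallest} then differ by a constant factor, and the constant in Theorem~\ref{thm.risk} deteriorates quickly as $\delta\to0$.
With independent rows, the risk at $n=(1+\delta)d$ is about $1/\delta$.
How fast does the risk grow for sliding windows as one approaches this interpolation threshold?

Second, we assumed that the inputs are Gaussian and independent of the noise.
The reduction to one frequency and the count of witnesses are deterministic, so the proof of Theorem~\ref{thm.count} uses the input distribution only through Lemmas~\ref{lem.small ball} and~\ref{lem.norm}.
For random signs, $X$ is rank deficient with positive probability, but one might hope for a version of Theorem~\ref{thm.risk} that holds with high probability.
Autoregression is a further step, since there the noise also generates the design.
Can an autoregressive model of order $w$ be learned by least squares at the optimal rate from $(1+\delta)w$ windows?

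\end{document}
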